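# Shared processor scheduling with ranked weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the optimal total weighted overlap can be guaranteed on a single shared processor when the processing times are known but the job weights are only ranked. The answer is exactly $4/5$. A lottery over synchronized schedules, computable in polynomial time, attains this fraction in expectation for all weights that agree with the ranking, and no algorithm guarantees more. The proof rests on an estimate for the optimum: it lies between $4/5$ and $1$ times the expected area of the upper envelope of a random half of the jobs. For known weights, the proof gives a deterministic $4/5$-approximation algorithm, which improves the published ratio of $5/8$. For ranked weights, the best deterministic ratio lies between $0.7338$ and $3-\sqrt5<0.764$. If the processing times are also only ranked, and the algorithm returns a priority list, then the best ratio is exactly $2/3$, with or without randomization.

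## 1. Introduction

A subcontractor owns one processor and serves several agents. Agent $j$ has a job of length $p_j$ and a processor of its own. Each unit of time during which both processors work on this job brings its completion forward by one unit, and this is worth $w_j$. The subcontractor divides its time so as to maximize the total worth of the savings.

The two parameters of a job differ in kind. Its length can be measured, whereas its weight is the value that a customer attaches to time. The subcontractor may well know which of two orders is more urgent without knowing by how much. The $1/2$-approximation algorithm of Dereniowski and Kubiak [4] suggests that this knowledge is already useful. That algorithm schedules a *key sequence* of jobs, which is found by comparing weights with weights and processing times with processing times. We therefore ask:

> *What fraction of the optimum can be guaranteed from the ranking of the weights, without their values?*

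Algorithms restricted in this way are called *ordinal*. We obtain the following best possible ratios for a single shared processor. The positive results run in polynomial time, and the negative results hold regardless of running time.

| Information available | Deterministic | Randomized |
|---|---|---|
| processing times and the ranking of weights | between $0.7338$ and $3-\sqrt5$ | exactly $4/5$ |
| the two rankings only (the output is a priority list) | exactly $2/3$ | exactly $2/3$ |

Our main tool refines the *upper envelope* of [4], whose area is that of the union of the rectangles $[0,p_j]\times[0,w_j]$. This area bounds the optimum from above, but it is twice the optimum even for one job. We first discard each job independently with probability $1/2$, and then take the expected area. The result is still an upper bound, it is exact on the instances solved in [4], and it never exceeds $5/4$ times the optimum. It is also linear in the weights as long as their ranking is fixed, which is what an ordinal algorithm needs.

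Section 2 discusses earlier work, Section 3 defines the problem, and Section 4 collects facts about schedules and lists. Section 5 proves the estimate for the optimum, and Section 6 derives the optimal ordinal algorithm from it. Section 7 treats deterministic algorithms, and Section 8 treats the case in which both parameters are only ranked.

## 2. Related work

For equal weights, Vairaktarakis and Aydinliyim [11] show that it is optimal to serve the jobs from the shortest to the longest, and Hezarkhani and Kubiak [8] extend this to preemptive schedules. Dereniowski and Kubiak [3] introduce weights, prove that some optimal schedule is synchronized, and prove strong NP-hardness when the number of shared processors is part of the input. The quantities $C$ and $D$ of Section 4, the bilinear form of the objective, and the duality between processing times and weights all come from [3].

The closest work is [4]. It solves *antithetical* instances, in which $p_i\le p_j$ implies $w_i\ge w_j$, and it uses the upper envelope to show that the key sequence has ratio exactly $1/2$. In [5] the same authors reach $5/8$ by a network flow algorithm. This is the best published ratio known to us for arbitrary weights, even when their values are given. These papers do not ask for the best ratio attainable from a ranking.

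Liu, Sidney and van Vliet [9] study ordinal algorithms for makespan scheduling, and Anshelevich and Sekar [1] study them for matching and clustering. Matuschke, Skutella and Soto [10] show, for matchings, that randomization can improve a guarantee which has to hold for many objectives at once. We borrow two general techniques: the greedy optimization of polymatroids, due to Edmonds [6], and the conversion of an approximation algorithm into a convex decomposition, due to Carr and Vempala [2].

## 3. Problem formulation

An instance is a set $\mathcal J$ of $n$ jobs with processing times $p_j\ge0$ and weights $w_j\ge0$. Inputs to algorithms are rational. In a *feasible* schedule $\mathcal S$, job $j$ occupies its private processor during one interval that starts at time $0$, and it occupies the shared processor $\mathcal M$ during finitely many open intervals. The lengths of all these intervals add up to $p_j$. The intervals on $\mathcal M$ are pairwise disjoint.

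The *overlap* $t_j$ is the total time during which $j$ runs on both processors. The objective is the *total weighted overlap*
$$\Sigma(\mathcal S)=\sum_{j\in\mathcal J}w_jt_j,$$
and $\mathrm{opt}(\mathcal J)$ is its maximum. A schedule is *synchronized* if the jobs that use $\mathcal M$ do so in single consecutive intervals starting at time $0$, and each of them finishes on both of its processors at the same moment.

An *ordinal algorithm* receives the processing times, with the jobs numbered $1,\dots,n$, and returns a possibly random feasible schedule $\mathcal S$. It has *ratio* $\rho$ if, for all processing times,
$$\mathbb E\,\Sigma(\mathcal S)\ge\rho\cdot\mathrm{opt}(\mathcal J)\qquad\text{for all }w_1\ge\dots\ge w_n\ge0.$$
The weights do not depend on the algorithm's random choices. Our negative examples use ties and zeros for brevity. By continuity, these can be perturbed away.

We write $x^+=\max\{x,0\}$, and $z(A)=\sum_{j\in A}z_j$ for a vector $z$.

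## 4. Preliminaries

The first lemma is the classical earliest-due-date criterion, with due dates $p_j-t_j$.

**Lemma 4.1.** *Numbers $t_j\in[0,p_j]$ are the overlaps of a feasible schedule if and only if*
$$\sum_{j:\ p_j-t_j\le d}t_j\le d\qquad\text{for each }d\ge0.\tag{1}$$

**Proof.** In a feasible schedule, job $j$ leaves its private processor by time $p_j-t_j$. The overlaps counted in (1) therefore lie in $(0,d)$, and they are disjoint.

Conversely, run pieces of lengths $t_j$ consecutively on $\mathcal M$ from time $0$, in non-decreasing order of $p_j-t_j$. Run $j$ privately in $(0,p_j-t_j)$. By (1), the piece of $j$ ends by time $p_j-t_j$, so all of it is overlap. ∎

A *list* is a possibly empty sequence of distinct jobs. We write concatenation by juxtaposition. For $\sigma=(j_1,\dots,j_k)$ let
$$C(\sigma)=\sum_{i=1}^k\frac{p_{j_i}}{2^{k-i+1}},\qquad D(\sigma)=\sum_{i=1}^k\frac{w_{j_i}}{2^{i}},$$
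$$F(\sigma)=\sum_{i=1}^k w_{j_i}\frac{p_{j_i}-C(j_1,\dots,j_{i-1})}2=\sum_{i=1}^k\frac{p_{j_i}w_{j_i}}2-\sum_{l<i}\frac{p_{j_l}w_{j_i}}{2^{i-l+1}}.$$
Thus $C(\sigma j)=(C(\sigma)+p_j)/2$ and $D(j\sigma)=(w_j+D(\sigma))/2$. Reversing a list and exchanging processing times with weights preserves $F$ and exchanges $C$ with $D$. This is the duality of [3].

A list is *$p$-proper* if $p_j>C(\sigma)$ whenever the list is written as $\sigma j\tau$. It is *$w$-proper* if $w_j>D(\tau)$ whenever it is so written. A $p$-proper list describes a synchronized schedule, in which $j$ occupies $\mathcal M$ during $(C(\sigma),C(\sigma j))$. The total weighted overlap of this schedule is the value of $F$ on the list. For other lists, $F$ is only a formal expression.

For $a,b\ge0$, let $F_{a,b}$ denote $F$ computed with the parameters $(p_j-a,\,w_j-b)$. For a set of jobs $K$, the *shifted instance* $K[a,b]$ consists of the jobs of $K$ with $p_j>a$ and $w_j>b$, equipped with these reduced parameters.

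**Lemma 4.2.** *Let $\sigma,\mu,\tau$ be disjoint lists, and put $a=C(\sigma)$ and $b=D(\tau)$. For all $T,W\ge0$,*
$$F(\sigma\mu\tau)=F(\sigma\tau)+F_{a,b}(\mu),\tag{2}$$
$$F(\sigma\tau)=F_{0,W}(\sigma)+F_{T,0}(\tau)+aW+Tb-ab.\tag{3}$$
*Moreover, if $\sigma$ is $p$-proper and $\mu$ is $p$-proper in an instance $K[a,b']$, then $\sigma\mu$ is $p$-proper for the original parameters.*

**Proof.** Collecting the terms of $F$ with $j_l$ in $\sigma$ and $j_i$ in $\tau$ gives, for any two disjoint lists,
$$F(\sigma\tau)=F(\sigma)+F(\tau)-C(\sigma)D(\tau).\tag{4}$$
The function $F$ is bilinear in the processing times and the weights. It equals $C$ if all weights are $1$, and it equals $D$ if all processing times are $1$. Hence, for any list $\lambda$ and any $x,y$,
$$F_{x,y}(\lambda)=F(\lambda)-xD(\lambda)-yC(\lambda)+xy\,(1-2^{-|\lambda|}).\tag{5}$$
Equation (3) follows from (4) and (5). Since $C(\sigma\mu)=2^{-|\mu|}a+C(\mu)$, two applications of (4) give
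$$F(\sigma\mu\tau)=F(\sigma)+F(\tau)+F(\mu)-aD(\mu)-bC(\mu)-2^{-|\mu|}ab.$$
By (4) and (5), this is (2).

Finally, for each prefix $\mu'$ of $\mu$, the number $C(\sigma\mu')-a$ is the value of $C(\mu')$ in $K[a,b']$. This proves the last claim. ∎

When $\mu$ is a single job, (2) becomes
$$F(\sigma j\tau)=F(\sigma\tau)+\tfrac12\,(p_j-C(\sigma))\,(w_j-D(\tau)).\tag{6}$$

The *forward scan* of a list $\lambda$ goes from left to right. It deletes the current job $j$ if $p_j\le C(\sigma)$, where $\sigma$ is the list of jobs kept so far. The outcome is a $p$-proper list, and we denote its schedule by $\mathcal S_\lambda$. Dually, the *backward scan* goes from right to left and deletes $j$ if $w_j\le D(\tau)$, where $\tau$ is the list of jobs kept so far. Its outcome is $w$-proper.

**Observation 4.3.** *If the forward scan of $\lambda$ yields $\sigma$, then $\sum_{j\in\lambda}(p_j-C(\sigma))^+\le C(\sigma)$. If the backward scan yields $\tau$, then $\sum_{j\in\lambda}(w_j-D(\tau))^+\le D(\tau)$.*

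**Proof.** The value of $C$ never decreases during the forward scan, so a deleted job has $p_j\le C(\sigma)$. A kept job finishes at time $p_j-t_j\le C(\sigma)$, so $(p_j-C(\sigma))^+\le t_j$. The overlaps add up to $C(\sigma)$. The second statement is the dual of the first. ∎

**Lemma 4.4.**

(a) *If $\sigma$ is $p$-proper, $\tau$ is $w$-proper, and they are disjoint, then the forward scan of $\sigma\tau$ does not decrease $F$.*

(b) *From a $p$-proper list $\lambda$ in an instance $K$, one can compute in polynomial time a $p$-proper list $\sigma$ with $F(\sigma)\ge F(\lambda)$ and $\sum_{j\in K}(p_j-C(\sigma))^+\le C(\sigma)$.*

(c) *From the same data, one can compute in polynomial time a $w$-proper list $\tau$ with $F(\tau)\ge F(\lambda)$ and $\sum_{j\in K}(w_j-D(\tau))^+\le D(\tau)$.*

**Proof.** (a) Only jobs of $\tau$ are deleted. When $j$ is deleted, the current list is $\sigma'j\tau'$, where $p_j\le C(\sigma')$ and $j\tau'$ is a suffix of $\tau$. Thus $w_j>D(\tau')$, and by (6) the deletion does not decrease $F$.

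(b) Append the remaining jobs of $K$ to $\lambda$ and scan forward. All of $\lambda$ is kept, and each further kept job adds a non-negative amount to $F$. Now apply Observation 4.3.

(c) Scan $\lambda$ backward. By the dual of (a), $F$ does not decrease. Continue the scan through the remaining jobs of $K$, placing $j$ in front of the current list $\tau'$ if $w_j>D(\tau')$. By (6), this adds $p_j(w_j-D(\tau'))/2\ge0$ to $F$. Now apply Observation 4.3. ∎

## 5. A 4/5-approximation algorithm from the expected envelope

For a set of jobs $K$, let $N_K(x,y)$ be the number of jobs in $K$ with $p_j>x$ and $w_j>y$. Define
$$h(K)=\int_0^\infty\!\!\int_0^\infty\left(1-2^{-N_K(x,y)}\right)dx\,dy.$$
If each job is retained independently with probability $1/2$, the integrand is the probability that $(x,y)$ lies in the rectangle $[0,p_j)\times[0,w_j)$ of some retained job. So $h(K)$ is the expected area of the upper envelope of a random half of $K$. Note that $h(K[a,b])$ is the same integral restricted to $x\ge a$, $y\ge b$.

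We first show that $h$ is an upper bound. For $A\subseteq\mathcal J$ with processing times $p_{(1)}\ge p_{(2)}\ge\cdots$, put
$$r(A)=\sum_{i=1}^{|A|}\frac{p_{(i)}}{2^i}=\int_0^\infty\left(1-2^{-|\{j\in A:\ p_j>x\}|}\right)dx.$$
This is the total overlap obtained by listing $A$ from the shortest job to the longest. The function $k\mapsto1-2^{-k}$ is increasing and concave, so the integral shows that $r$ is non-decreasing and submodular. Consider the polymatroid
$$P=\{z\in\mathbb R^{\mathcal J}_{\ge0}:\ z(A)\le r(A)\text{ for all }A\subseteq\mathcal J\}.$$
For jobs numbered $1,\dots,n$, let $\mathcal J_k=\{1,\dots,k\}$. The *greedy vector* $g$ is given by $g_k=r(\mathcal J_k)-r(\mathcal J_{k-1})$. Neither $P$ nor $g$ depends on the values of the weights.

Part (a) below restates the equal-weight result of [8, 11], and part (b) applies the greedy argument of [6]. We include the short proofs.

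**Lemma 5.1.**

(a) *The overlap vector of every feasible schedule belongs to $P$.*

(b) *We have $g\in P$, and $w\cdot z\le h(\mathcal J)$ for all $z\in P$. If $w_1\ge\dots\ge w_n$, then $w\cdot g=h(\mathcal J)$.*

**Proof.** (a) Order $A=\{j_1,\dots,j_k\}$ by non-decreasing $p_j-t_j$, and let $s_i=t_{j_1}+\dots+t_{j_i}$. By (1), $s_i\le p_{j_i}-t_{j_i}$, that is, $s_i\le(s_{i-1}+p_{j_i})/2$. Hence $s_k\le C(j_1,\dots,j_k)$, which is at most $r(A)$ by the rearrangement inequality.

(b) For $k\in A$, monotonicity and submodularity give $0\le g_k\le r(A\cap\mathcal J_k)-r(A\cap\mathcal J_{k-1})$. Summing over $k\in A$ shows that $g\in P$. With $A_y=\{j:w_j>y\}$, each $z\in P$ satisfies
$$w\cdot z=\int_0^\infty z(A_y)\,dy\le\int_0^\infty r(A_y)\,dy=h(\mathcal J).\tag{7}$$
If the weights are non-increasing, then each $A_y$ is some $\mathcal J_k$, and $g(\mathcal J_k)=r(\mathcal J_k)$. ∎

It follows that $\mathrm{opt}(\mathcal J)\le h(\mathcal J)$. In an antithetical instance, numbered by non-decreasing processing times, the list $(1,\dots,n)$ has overlap vector $g$. The bound is therefore attained on these instances, in agreement with [4].

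The next two lemmas reduce $h$ to smaller instances. The first covers the case in which the upper envelope has a single step. The second cuts the instance at an inner corner of the envelope.

**Lemma 5.2.** *Suppose that job $j$ has both the largest processing time and the largest weight in $\mathcal J$, and let $K=\mathcal J\setminus\{j\}$. Then*
$$h(\mathcal J)\le\frac54\cdot\frac{p_jw_j}{2}+\max\big\{h(K[p_j/2,0]),\ h(K[0,w_j/2])\big\}.$$

**Proof.** On $[0,p_j)\times[0,w_j)$ we have $N_{\mathcal J}=N_K+1$, and outside this rectangle both counts vanish. Thus $h(\mathcal J)=p_jw_j/2+h(K)/2$.

The regions $x\ge p_j/2$ and $y\ge w_j/2$ cover the whole quadrant except for a rectangle of area $p_jw_j/4$. Therefore
$$h(K)\le p_jw_j/4+h(K[p_j/2,0])+h(K[0,w_j/2]).$$
Substituting this into the previous equality proves the lemma. ∎

**Lemma 5.3.** *Let $T,W>0$ be such that no job has both $p_j>T$ and $w_j>W$. Put*
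$$L=\{j:w_j>W\},\qquad R=\{j:p_j>T\},\qquad M=\mathcal J\setminus(L\cup R).$$
*Let $a\in[T/2,T]$ and $b\in[W/2,W]$ satisfy*
$$\sum_{j\in L}(p_j-a)^+\le a,\qquad\sum_{j\in R}(w_j-b)^+\le b.\tag{8}$$
*Then*
$$h(\mathcal J)\le h(L[0,W])+h(M[a,b])+h(R[T,0])+\tfrac54\,(aW+Tb-ab).$$

**Proof.** The region $y\ge W$ contributes $h(L[0,W])$ to $h(\mathcal J)$, and the region $x\ge T$ contributes $h(R[T,0])$. Their intersection contributes nothing. It remains to bound the contribution $I$ of $[0,T)\times[0,W)$.

Let $Q=[a,T)\times[b,W)$. Outside $Q$ we bound the integrand by $1$. Inside $Q$ we use
$$1-2^{-N_{\mathcal J}}\le\left(1-2^{-N_M}\right)+\left(1-2^{-N_L}\,2^{-N_R}\right).$$
On $Q$, the count $N_L$ depends only on $x$, and $N_R$ depends only on $y$. Consequently,
$$I\le TW+h(M[a,b])-\int_a^T2^{-N_L(x,0)}\,dx\cdot\int_b^W2^{-N_R(0,y)}\,dy.$$
Since $2^{-k}\ge1-k/2$ for every integer $k\ge0$, condition (8) gives
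$$\int_a^T2^{-N_L(x,0)}\,dx\ge T-a-\frac12\sum_{j\in L}(p_j-a)^+\ge T-\frac{3a}2.$$
In the same way, the second integral is at least $W-3b/2$. Both integrals are non-negative. With $s=a/T$ and $u=b/W$, we obtain
$$I\le h(M[a,b])+TW\left(1-\tfrac14(2-3s)^+(2-3u)^+\right).$$

On the other hand, $aW+Tb-ab=TW\big(1-(1-s)(1-u)\big)$. So it suffices to prove that
$$5(1-s)(1-u)\le1+(2-3s)^+(2-3u)^+\qquad\text{for }s,u\in[1/2,1].$$
If $s\ge2/3$ or $u\ge2/3$, the left side is at most $5/6$. Otherwise, the right side minus the left side equals
$$4su-s-u=s(2u-1)+u(2s-1)\ge0.\qquad∎$$

**Theorem 1.** *For every instance $\mathcal J$, a deterministic polynomial-time algorithm, given the processing times and the weights, finds a synchronized schedule $\mathcal S$ with*
$$\tfrac45\,h(\mathcal J)\le\Sigma(\mathcal S)\le\mathrm{opt}(\mathcal J)\le h(\mathcal J).$$
*Moreover, the infimum of $\mathrm{opt}(\mathcal J)/h(\mathcal J)$ over instances with $h(\mathcal J)>0$ is exactly $4/5$.*

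**Proof.** The last inequality follows from Lemma 5.1. We construct, by induction on $n$, a $p$-proper list with $F\ge\frac45h(\mathcal J)$. Jobs with $p_j=0$ or $w_j=0$ do not affect $h$, so we discard them. If no job remains, we return the empty list.

*Case 1: some job $j$ is both longest and heaviest.* Let $K=\mathcal J\setminus\{j\}$. Of the instances $K[p_j/2,0]$ and $K[0,w_j/2]$, choose one with the larger value of $h$, and let $\mu$ be the list obtained for it by induction. Return $j\mu$ if the first instance was chosen, and $\mu j$ otherwise.

In the first event, $j\mu$ is $p$-proper by Lemma 4.2. In the second, $\mu j$ is $p$-proper because the processing times were not shifted and $C(\mu)<p_j$. By (2),
$$F(j\mu)=\frac{p_jw_j}2+F_{p_j/2,\,0}(\mu),\qquad F(\mu j)=\frac{p_jw_j}2+F_{0,\,w_j/2}(\mu).$$
The induction hypothesis and Lemma 5.2 now give $F\ge\frac45h(\mathcal J)$ for the returned list.

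*Case 2: there is no such job.* Let $T$ be the largest processing time among the heaviest jobs. Some job is longer than $T$; let $W$ be the largest weight of such a job. Then $W$ is smaller than the maximum weight. Define $L,M,R$ as in Lemma 5.3. The sets $L$ and $R$ are non-empty and disjoint, so each of the three sets has fewer than $n$ jobs. The largest processing time in $L$ is $T$, and the largest weight in $R$ is $W$.

We build three lists.

1. Apply the induction hypothesis and then Lemma 4.4(b) to $L[0,W]$. This gives a list $\sigma$ with $F_{0,W}(\sigma)\ge\frac45h(L[0,W])$. The processing times were not shifted, so $\sigma$ is $p$-proper in $\mathcal J$. Put $a=C(\sigma)$.
2. Apply the induction hypothesis and then Lemma 4.4(c) to $R[T,0]$. This gives a list $\tau$ with $F_{T,0}(\tau)\ge\frac45h(R[T,0])$. The weights were not shifted, so $\tau$ is $w$-proper in $\mathcal J$. Put $b=D(\tau)$.
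3. Apply the induction hypothesis to $M[a,b]$. This gives a list $\mu$, $p$-proper in that instance, with $F_{a,b}(\mu)\ge\frac45h(M[a,b])$.

The instance $L[0,W]$ contains every job of $L$, and $R[T,0]$ contains every job of $R$. Hence (8) holds by Lemma 4.4. The definition of $C$ gives $a\le T$, and the term of a longest job of $L$ in (8) gives $T-a\le a$. Thus $a\in[T/2,T]$, and likewise $b\in[W/2,W]$. By (2), (3) and Lemma 5.3,
$$F(\sigma\mu\tau)=F_{0,W}(\sigma)+F_{a,b}(\mu)+F_{T,0}(\tau)+aW+Tb-ab\ \ge\ \tfrac45\,h(\mathcal J).$$
The list $\sigma\mu$ is $p$-proper by Lemma 4.2, and $\tau$ is $w$-proper. By Lemma 4.4(a), the forward scan of $\sigma\mu\tau$ is the required list.

*Running time.* Case 1 removes a job and makes one recursive call. Case 2 makes its calls on disjoint sets, at least two of which are non-empty. So there are at most $2n$ calls on non-empty instances. Each call takes polynomially many arithmetic operations, because the integrand of $h$ is constant on the cells of an $n\times n$ grid and vanishes outside it. Passing to a subinstance does not increase any parameter, and it multiplies the common denominator by at most $2^n$. The recursion depth is at most $n$, so all numbers have polynomial length.

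*Tightness.* Take $p=(2,1,\dots,1)$. In any feasible schedule $t_1\le1$, so $p_j-t_j\le2-t_1$ for every $j$. By (1),
$$t_1+\sum_{j=1}^nt_j\le2.\tag{9}$$
For $w=(2,1,\dots,1)$ this says that $\mathrm{opt}(\mathcal J)\le2$. By (7), $h(\mathcal J)=r(\{1\})+r(\mathcal J)=5/2-2^{-n}$. Now let $n\to\infty$. ∎

## 6. An optimal randomized ordinal algorithm

The algorithm of Theorem 1 uses the values of the weights. However, its guarantee holds against the whole polymatroid $P$, and this lets us remove the weights by the method of Carr and Vempala [2].

We need the following consequence of the ellipsoid method [7, Chapter 6]. Consider a finite system of rational linear inequalities, each of polynomial encoding length. Suppose that a polynomial-time procedure returns, for every rational point, an inequality of the system that the point violates. Then an infeasible subsystem of polynomial size can be found in polynomial time.

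**Lemma 6.1.** *Given the processing times and a rational $z\in P$, one can compute in polynomial time a probability distribution on at most $n+1$ synchronized schedules such that $\mathbb E\,t_j\ge\frac45z_j$ for every job $j$.*

**Proof.** Let $V$ be the finite set of overlap vectors of $p$-proper lists. It depends only on the processing times, and its members have polynomial encoding length. Consider the following system in the variables $v\in\mathbb R^n$ and $\beta\in\mathbb R$:
$$v\ge0,\qquad\tfrac45\,v\cdot z\ge\beta+1,\qquad v\cdot x\le\beta\quad\text{for all }x\in V.$$
Given a rational point $(v,\beta)$, we test the first two conditions directly. If they hold, we run the algorithm of Theorem 1 with the weights $v$. By Lemma 5.1(b), it returns some $x\in V$ with $v\cdot x\ge\frac45v\cdot z>\beta$. So a violated inequality can always be found.

The ellipsoid method thus yields a set $V'\subseteq V$ of polynomial size such that the system stays infeasible when $V$ is replaced by $V'$. Apply Farkas' lemma to this smaller system. Only the inequality $\frac45v\cdot z\ge\beta+1$ has a non-zero constant term, so its multiplier is positive and can be scaled to $1$. Comparing the coefficients of $\beta$ and of $v$, the multipliers $\alpha_x\ge0$ of the inequalities $v\cdot x\le\beta$ satisfy
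$$\sum_{x\in V'}\alpha_x=1,\qquad\sum_{x\in V'}\alpha_x\,x\ge\tfrac45\,z.$$
Linear programming finds a basic solution of these $n+1$ constraints. It has at most $n+1$ non-zero entries. ∎

**Theorem 2.** *Given the processing times and the ranking of the weights, one can compute in polynomial time a lottery over at most $n+1$ synchronized schedules whose expected total weighted overlap is at least $\frac45\,\mathrm{opt}(\mathcal J)$ for all weights that agree with the ranking. Moreover, no ordinal algorithm, deterministic or randomized, has ratio greater than $4/5$.*

**Proof.** Apply Lemma 6.1 to the greedy vector $g$. For all $w_1\ge\dots\ge w_n\ge0$, Lemma 5.1 gives
$$\mathbb E\,\Sigma(\mathcal S)\ge\tfrac45\,w\cdot g=\tfrac45\,h(\mathcal J)\ge\tfrac45\,\mathrm{opt}(\mathcal J).$$

Now run an ordinal algorithm of ratio $\rho$ on $p=(2,1,\dots,1)$. The weight vectors $(1,0,\dots,0)$ and $(1,\dots,1)$ both agree with the ranking. Their optima are $1$ and $3/2-2^{-n}$. Therefore
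$$\mathbb E\,t_1\ge\rho\qquad\text{and}\qquad\mathbb E\sum_jt_j\ge\rho\,(3/2-2^{-n}).$$
By (9), $\rho\,(5/2-2^{-n})\le2$ for every $n$, so $\rho\le4/5$. ∎

## 7. Deterministic ordinal algorithms

We next find the exact constant that replaces $4/5$ in Lemma 6.1 when a single schedule is required. This schedule need not be synchronized. Let $\theta$ be the unique solution in $(0,1)$ of
$$\sum_{i=1}^\infty\frac{\theta}{2^i-\theta}=1.$$
The left side increases with $\theta$, and $0.7338<\theta<0.7340$.

**Lemma 7.1.** *If $0<\gamma\le\theta$, then for every instance and every $z\in P$, the vector $\gamma z$ is the overlap vector of a feasible schedule. If $\theta<\gamma\le1$, then for some instance and some $z\in P$, no feasible schedule has $t_j\ge\gamma z_j$ for all $j$.*

**Proof.** Let $\gamma\le\theta$. Since $\gamma z_j\le p_j/2$, it suffices to verify (1). Fix $d\ge0$, and number the jobs with $p_j-\gamma z_j\le d$ as $1,\dots,m$, so that $p_1\ge\dots\ge p_m$. For each $k\le m$,
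$$\sum_{i=1}^kz_i\le r(\{1,\dots,k\})=\sum_{i=1}^k2^{-i}p_i\le\sum_{i=1}^k2^{-i}(d+\gamma z_i).$$
Hence the numbers $e_i=2^{-i}d-(1-\gamma2^{-i})z_i$ have non-negative partial sums. The numbers $c_i=1/(1-\gamma2^{-i})$ are positive and decreasing, so summation by parts gives
$$0\le\sum_{i=1}^mc_ie_i=\sum_{i=1}^m\left(\frac d{2^i-\gamma}-z_i\right).$$
Thus $\sum_{i\le m}\gamma z_i\le d\sum_{i\le m}\gamma/(2^i-\gamma)\le d$, which is (1).

Now let $\theta<\gamma\le1$, and choose $n$ with $\sum_{i\le n}\gamma/(2^i-\gamma)>1$. Put $p_i=2^i/(2^i-\gamma)$. These processing times decrease, so the greedy vector is $g_i=2^{-i}p_i=1/(2^i-\gamma)$. If $t_i\ge\gamma g_i$ for all $i$, then $p_i-t_i\le1$ for all $i$, while $\sum_it_i>1$. This violates (1) for $d=1$. ∎

**Theorem 3.** *For each rational $\gamma\in(0,\theta]$, in particular for $\gamma=0.7338$, there is a deterministic polynomial-time ordinal algorithm with ratio $\gamma$. Its schedules need not be synchronized. No deterministic ordinal algorithm has ratio greater than $3-\sqrt5$.*

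**Proof.** Compute $g$, and realize the overlaps $\gamma g$ by Lemma 7.1 and the construction in Lemma 4.1. The total weighted overlap is $\gamma\,h(\mathcal J)\ge\gamma\,\mathrm{opt}(\mathcal J)$.

For the upper bound, run a deterministic algorithm of ratio $\rho$ on $p=(1,a,\dots,a)$, where $a\in(1/2,1)$ is rational. If $t_1<1-a$, then the weights $(1,0,\dots,0)$ show that $\rho\le2(1-a)$. Otherwise $p_j-t_j\le a$ for all $j$, and so $\sum_jt_j\le a$ by (1). For unit weights, the optimum tends to $(1+a)/2$ as $n\to\infty$. Hence
$$\rho\le\max\left\{2(1-a),\ \frac{2a}{1+a}\right\}.$$
As $a\to(\sqrt5-1)/2$, both expressions tend to $3-\sqrt5$. ∎

Since $3-\sqrt5<4/5$, the randomization in Theorem 2 is necessary.

## 8. An optimal list algorithm for two rankings

Suppose now that the processing times are also only ranked. A *list algorithm* receives the two rankings and returns a possibly random list $\lambda$. The schedule $\mathcal S_\lambda$ is then executed: the jobs are offered the shared processor in turn, and each unfinished job uses it until it completes. The ratio must hold for all processing times and weights that agree with the rankings. The key sequence of [4] is an algorithm of this kind, with ratio $1/2$.

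**Theorem 4.** *Listing all jobs in non-increasing order of weight has ratio $2/3$. Moreover, no list algorithm that receives only the two rankings, deterministic or randomized, has a greater ratio.*

**Proof.** Let $w_1\ge\dots\ge w_n$ and $\lambda=(1,\dots,n)$. Let $a_k$ be the total overlap of the jobs of $\mathcal J_k$ in $\mathcal S_\lambda$. The definition of $r$ and Observation 4.3, applied to the list $(1,\dots,k)$, give
$$r(\mathcal J_k)\le a_k+\frac12\sum_{j\le k}(p_j-a_k)^+\le\frac32\,a_k.$$
Integrating as in (7), we get $\Sigma(\mathcal S_\lambda)\ge\frac23h(\mathcal J)\ge\frac23\,\mathrm{opt}(\mathcal J)$.

For the upper bound, take a job $0$ and groups $B_1,\dots,B_m$ of $m$ jobs each. From heaviest to lightest the ranking is $0,B_1,\dots,B_m$, and from longest to shortest it is $0,B_m,\dots,B_1$. For each $i\in\{1,\dots,m\}$, the following instance agrees with both rankings.

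| | job $0$ | $B_1,\dots,B_{i-1}$ | $B_i$ | $B_{i+1},\dots,B_m$ |
|---|---|---|---|---|
| processing time | $2$ | $0$ | $1$ | $2$ |
| weight | $1$ | $1$ | $1$ | $0$ |

Only job $0$ and the jobs of $B_i$ can contribute to the objective. Listing $B_i$ and then job $0$ gives the value $3/2-2^{-m-1}$.

Fix a list $\lambda$. We may assume that it contains job $0$, since appending a job never decreases the objective. Let $d_i$ be the number of jobs of $B_{i+1}\cup\dots\cup B_m$ that precede job $0$. Let $G$ be the set of indices $i$ for which some job of $B_i$ precedes job $0$.

Consider the forward scan of $\lambda$ in the $i$-th instance. The quantity $2-C$ stays positive and never increases. Every job of length $2$ is therefore kept, and it halves this quantity. It follows that $t_0\le2^{-d_i}$. Job $0$ finishes at time $1$ or later, so the jobs of $B_i$ that follow it get no overlap. The jobs of $B_i$ that precede it get at most $1$ in total. Hence the value of $\mathcal S_\lambda$ is at most $1$ if $i\notin G$, and at most $1+2^{-d_i}$ if $i\in G$.

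If $i<i'$ both belong to $G$, then $d_i>d_{i'}$. So $\sum_{i\in G}2^{-d_i}\le2$, and the values of $\mathcal S_\lambda$ on the $m$ instances add up to at most $m+2$. A list algorithm uses the same distribution of lists on all of these instances. Its ratio $\rho$ therefore satisfies
$$\rho\,m\,(3/2-2^{-m-1})\le m+2.$$
Letting $m\to\infty$ gives $\rho\le2/3$. ∎

## 9. Open problems and further research

We have not determined the best ratio of a deterministic ordinal algorithm. Theorem 3 places it in $[\theta,\,3-\sqrt5]$. By Lemma 7.1, an algorithm cannot exceed $\theta$ by giving every job a fixed fraction of its entry in $g$. It would have to let the surplus of heavier jobs compensate for the shortfall of lighter ones.

All our results concern one shared processor. For several shared processors, in either of the models of [3] and [5], it is natural to ask for the best ordinal ratio and for a counterpart of the expected envelope. Finally, $h$ is easy to compute and exceeds the optimum by at most a quarter, and the same holds for the shifted instance that remains once a prefix of the list is fixed. It may therefore serve as the bounding function in the branch-and-bound approach proposed in [4].
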